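# On the exponential mechanism over low rank matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error of the exponential mechanism grows with the dimension of its range. When the output is a $d\times d$ positive semidefinite matrix, one would therefore like to run the mechanism over matrices of small rank $k$, which form a non-convex set. Kapralov and Talwar showed how to do this for $k=1$ and a linear score.

In this paper we determine, up to a constant factor, the rank at which the mechanism can be implemented for every concave score of $m$ linear measurements. We prove that for $k\ge Cm$, every $m$-dimensional linear image of the rank-$k$ Wishart distribution is log-concave, whatever the value of $d$. We also prove a Poincaré inequality for the mechanism whose constant does not depend on the dimension, the data or the temperature. These results give a polynomial time sampler and a fully polynomial approximation scheme for the volume of the corresponding non-convex sets.

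For $k=o(m)$ we show that both tasks require superpolynomially many oracle calls, and for $k\le m^{1-\eta}$ that they are NP-hard. By the Barvinok–Pataki bound, rank about $\sqrt{2m}$ suffices for optimization. Thus the rank needed for sampling is quadratically larger.

## 1 Introduction

Many tasks in data analysis ask for a matrix $W$ in $\Delta_d=\{W\succeq0:\operatorname{tr}W=1\}$ that maximizes a concave function $\phi$ of the measurements
$$\mathcal A(W)=(\operatorname{tr}A_1W,\dots,\operatorname{tr}A_mW),$$
where $A_1,\dots,A_m$ are symmetric $d\times d$ matrices. The top eigenvector is the case $m=1$. If the $A_i$ are the covariance matrices of $m$ groups of users and $\phi(z)=\min_iz_i$, the goal is a distribution over directions that captures much of the variance of every group.

When the $A_i$ are sensitive, the standard tool is the exponential mechanism [21]. On all of $\Delta_d$ it is log-concave, but its error is of order $d^2/\epsilon$. To do better, one writes $W=XX^T$ with $X$ on the unit sphere $\mathbb S$ of $\mathbb R^{d\times k}$. Put $q(X)=\mathcal A(XX^T)$ and let $\mu$ be the uniform probability measure on $\mathbb S$. One must now sample from
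$$\pi_\phi(dX)\propto e^{\phi(q(X))}\mu(dX),\tag{1.1}$$
or, in the related counting problem, estimate
$$V(K)=\mu\{X\in\mathbb S:q(X)\in K\}\tag{1.2}$$
for a convex set $K\subseteq\mathbb R^m$. These sets are non-convex and can be exponentially small. The main technical result of Kapralov and Talwar [17] solves both problems for $k=m=1$ and a linear score. They use a dynamic program, after observing that the tools of log-concave sampling do not apply.

For optimization it is well understood when low rank stops being an obstacle. An optimal $W$ of rank at most $\sqrt{2m+2}$ always exists and can be found efficiently [3, 24]. For sampling, the only general guarantee we know of requires $k\ge d+1$, where $XX^T$ itself has a log-concave density and nothing is saved. Is there a rank, independent of $d$, beyond which (1.1) and (1.2) are always tractable? If so, is it $\sqrt{2m}$?

**Our results.** We show that such a rank exists and that it is $\Theta(m)$. Throughout, $C$ is an absolute constant; $C=1200$ suffices. The main theorem is

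THEOREM 1.1. *Let $k\ge Cm$, and let $X$ be uniform on $\mathbb S$ or have independent standard Gaussian entries. Then for every $d$ and all $A_1,\dots,A_m$, the law of $q(X)$ is log-concave.*

For $k<d$ the matrix $XX^T$ lies on a non-convex set of measure zero. The theorem says that all its projections to $k/C$ dimensions are nevertheless log-concave. The statement is false for $k\le m$ (Remark 5.1). The next theorem concerns $X$ itself.

THEOREM 1.2. *Let $k\ge Cm$. For every concave $\phi:\mathbb R^m\to\mathbb R$ and every $f\in C^1(\mathbb S)$,*
$$\mathbf{Var}_{\pi_\phi}f\le\frac6k\,\mathbf E_{\pi_\phi}|\nabla f|^2 .$$

The case $d=1$ shows that the constant cannot be smaller than $1/(k-1)$.

**Sampling and volumes.** We count arithmetic operations on real numbers, as is usual for geometric random walks. Distances in $\mathbb R^m$ are measured in $\ell_\infty$, and $\lambda=\max_i\|A_i\|$.

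THEOREM 1.3. *Let $k\ge Cm$ and $0<\xi<1$.*

1. *Given an evaluation oracle for a concave $\beta$-Lipschitz function $\phi$, the Metropolis ball walk produces, in expected time $\mathrm{poly}(d,k,\beta\lambda,\log(1/\xi))$, a point whose density is everywhere within a factor $e^{\pm\xi}$ of that of $\pi_\phi$.*
2. *Suppose we are given rational $A_i$, a membership oracle for a closed convex set $K$, and rational $W_0\in\Delta_d$ and $\gamma>0$ such that $K$ contains the ball of radius $\gamma$ around $\mathcal A(W_0)$. Then $V(K)$ can be estimated within a factor $1\pm\xi$, with probability $3/4$, in time polynomial in $d$, $k$, $1/\xi$ and the bit size of the input.*

The pointwise guarantee in part (1) preserves pure differential privacy. As in [17], we protect against changes of unit spectral norm, here in all the $A_i$ at once.

COROLLARY 1.1. *Let $\phi$ be a public, concave, $1$-Lipschitz function, and let $\epsilon\le1$. There is an $\epsilon$-differentially private algorithm, running in expected time $\mathrm{poly}(d,m,\epsilon\lambda,\log(1/\epsilon))$, that outputs $W\in\Delta_d$ of rank $O(m)$ with*
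$$\mathbf E\,\phi(\mathcal A(W))\ge\max_{W'\in\Delta_d}\phi(\mathcal A(W'))-O(dm/\epsilon).$$

The error does not depend on $\lambda$. By [17, Theorem 5.1], error of order $d/\epsilon$ is necessary already for $m=1$. We do not claim that the dependence on $m$ is optimal among all private algorithms.

**Lower bounds.** The linear rank in Theorem 1.3 is necessary.

THEOREM 1.4. *Consider sampling from $\pi_\phi$ within total variation distance $1/10$, or estimating $V(K)$ within a factor $2$, on instances with $d\le m+2$, $\lambda\le1$ and $\beta,1/\gamma\le\mathrm{poly}(m)$.*

1. *For large $m$ and every $k\le m/8$, a randomized algorithm for either task needs $m^{\Omega(\min\{m/k,\;m^{1/8}\})}$ oracle calls.*
2. *For every fixed $\eta>0$ and $k\le m^{1-\eta}$, both tasks are NP-hard under randomized reductions. This holds for explicit polytopes $K$ and piecewise linear $\phi$.*

In particular, at rank $k=m^{0.9}$ the score can be maximized in polynomial time, but the exponential mechanism is NP-hard to implement.

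**Related work.** For $k=1$ and a linear score, simpler samplers than that of [17] are now known [12, 25]. Leake, McSwiggen and Vishnoi [18] handle a linear score over complex Hermitian matrices with any prescribed spectrum. Their result is incomparable to ours, since we allow many non-commuting forms and do not prescribe the spectrum.

The factorization $W=XX^T$ is that of Burer and Monteiro [8], whose optimization landscape is studied in [6]. Mixing bounds for Langevin dynamics on such landscapes [9, 20, 22] assume a low temperature together with conditions on the landscape or the data. Theorem 1.2 needs neither. Talwar [26] showed that sampling can be NP-hard for functions that are easy to optimize. Theorem 1.4 exhibits this separation for low rank semidefinite programs.

General systems of $m$ quadratic equations can be solved in time exponential in $m$ [13]. Gaussian measures of the associated sets can be approximated additively when $m$ is fixed [10], and related integrals in quasi-polynomial time when the forms are small [4].

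**Comparison to [5].** The closest structural result is due to Barvinok and Rudelson. They normalize a quadratic system using its semidefinite relaxation, and show by Fourier analysis that it is solvable if $\|\sum_iA_i^2\|\le c/m$ for an orthonormal basis of the forms. We borrow this normalization. In our setting their condition is guaranteed once $k$ is of order $m^2$. In that range Fourier methods are also the natural route to log-concavity, so the main content of Theorem 1.1 is the range $m\lesssim k\ll m^2$. There the density of $q(X)$ need not be close to a Gaussian density (Remark 5.1).

**Techniques.** We condition on $q(X)$ and study the resulting fiber as a weighted Riemannian manifold. After normalization, its Ricci curvature is at least $1-O(m/\sigma^2)$, where $\sigma(X)$ is the least singular value of the constraint gradients. Typically $\sigma^2$ is of order $k$, which explains the threshold.

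The difficulty is that $\sigma$ can be arbitrarily small on parts of the fiber. We prove a Hardy inequality showing that the Hessian term in Bochner's formula pays for these parts. Its proof averages a one-direction estimate over all directions, in the spirit of [23]. The resulting spectral gap controls the only positive term of leading importance in the Hessian of the log-density of $q(X)$. We then combine the fibers with the marginal, following the two-scale method of [15, 19].

**Open problems.** We have not optimized $C$, and we know no counterexample to Theorem 1.1 with $k\ge m+1$. Theorem 1.4 suggests that (1.2) may be computable with exponent $O(1+m/k)$ for every $k$. It would also be interesting to find a different efficient private algorithm with error close to $d\sqrt m/\epsilon$.

**Organization.** Section 2 contains preliminaries. Section 3 proves the spectral gap on a fiber, and section 4 derives Theorems 1.1 and 1.2. The lower bounds are in section 5 and the algorithms in section 6.

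## 2 Preliminaries

We write $\langle X,Y\rangle=\operatorname{tr}X^TY$, $|X|$ for the Frobenius norm, $\|A\|$ for the spectral norm, and $n=dk$. A symmetric matrix $A$ acts on $\mathbb R^{d\times k}$ by left multiplication. This operator is symmetric, with norm $\|A\|$ and trace $k\operatorname{tr}A$.

DEFINITION 2.1. *An algorithm is $\epsilon$-differentially private if changing every $A_i$ by at most $1$ in spectral norm changes the probability of any set of outputs by a factor of at most $e^\epsilon$.*

We use four known results.

FACT 2.1. ([3, 24]) *Let $\mathcal V$ be an $r$-dimensional space of symmetric matrices and let $W\succeq0$. There is $W'\succeq0$, with range inside that of $W$, such that $\operatorname{tr}AW'=\operatorname{tr}AW$ for all $A\in\mathcal V$ and $\binom{\operatorname{rank}W'+1}{2}\le r$.*

FACT 2.2. (Bochner's formula, see [2]) *Give a compact Riemannian manifold without boundary the probability measure proportional to $e^{-U}$, and let $L=\Delta-\langle\nabla U,\nabla\rangle$. Then $\mathbf E[fLg]=-\mathbf E\langle\nabla f,\nabla g\rangle$ and*
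$$\mathbf E(Lf)^2=\mathbf E|\operatorname{Hess}f|^2+\mathbf E\,(\operatorname{Ric}+\operatorname{Hess}U)(\nabla f,\nabla f).$$

FACT 2.3. (Brascamp–Lieb [7]) *Give a bounded open convex set the probability measure proportional to $e^{-U}$, with $U$ convex and $C^2$. Let $g\in C^1$ and $a\ge0$ be bounded functions. If at almost every point $(\partial_ug)^2\le a\,\partial_u^2U$ for all directions $u$, then $\mathbf{Var}\,g\le\mathbf E\,a$.*

This form follows by applying the usual one to $U+\delta|y|^2$ and letting $\delta\to0$.

FACT 2.4. ([14, Chapter 4]) *Let a convex body be given by a membership oracle, an inner ball and an outer ball. In polynomial time one can minimize a convex function over it to exponentially small error. For any full-dimensional linear image $K'\subset\mathbb R^r$ of the body, one can also find a point $c$ and a centered ellipsoid $\mathcal E$ with $c+\mathcal E\subseteq K'\subseteq c+2r^2\mathcal E$.*

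**The quadratic map.** Let $\mathcal V=\operatorname{span}(I,A_1,\dots,A_m)$ and $r=\dim\mathcal V\le m+1$. In sections 2–4 we assume only that
$$k\ge300\,r.\tag{2.3}$$
Define $Q:\mathbb R^{d\times k}\to\mathcal V^*$ by $Q(X)(A)=\langle AX,X\rangle$, so that $q$ is a linear function of $Q$. Let $\mathcal C\subset\mathcal V^*$ be the open convex cone of functionals $A\mapsto\operatorname{tr}AW$ with $W\succ0$. The map $Q$ is proper and takes values in $\overline{\mathcal C}$.

A point $X$ is regular for $Q$ exactly when $A\mapsto AX$ is injective on $\mathcal V$. By Sard's theorem, the regular values form an open cone of full measure. We write $M_y=Q^{-1}(y)$.

LEMMA 2.1. *For every $y\in\mathcal C$, the fiber $M_y$ contains a regular point and is connected.*

*Proof.* Choose, one column at a time, a $d\times r$ matrix $Y$ such that $A\mapsto AY$ is injective on $\mathcal V$. For small $s>0$ the functional $A\mapsto y(A)-s^2\langle AY,Y\rangle$ lies in $\mathcal C$. By Fact 2.1 it is realized by a $d\times r$ matrix $Y'$. Then $[sY,Y',0]$ is a regular point of $M_y$.

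Now let $X\in M_y$, and apply Fact 2.1 to $XX^T$. The result has the form $XGX^T$ with $G\succeq0$. The path $X((1-s)I+sG)^{1/2}$ stays in $M_y$ and ends at a matrix of rank at most $r$. Multiplying on the right by a path in $SO(k)$, we can move this matrix to one supported on any prescribed $r$ columns. Finally, two points $X,X'\in M_y$ supported on disjoint columns are joined by $\cos(s)X+\sin(s)X'$. ∎

LEMMA 2.2. *For every polynomial $f$, the image of $f(X)\,dX$ under $Q$ has a $C^2$ density $\rho_f$. The density $\rho=\rho_1$ is positive on $\mathcal C$, zero elsewhere, and homogeneous of degree $D=n/2-r$.*

*Proof.* Multiply the image measure by $e^{-y(I)}$. Its Fourier transform at $A\in\mathcal V$ is then $\int f(X)e^{-\operatorname{tr}X^T(I+iA)X}dX$. This equals $\det(I+iA)^{-k/2}$ times a polynomial in the entries of $(I+iA)^{-1}$. Those entries are bounded, and $|\det(I+iA)|^2\ge1+|A|^2$. Since $k/2>r+2$, Fourier inversion gives a $C^2$ density.

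For $y\in\mathcal C$, a regular point of $M_y$ bounds $\rho$ away from zero near $y$. Homogeneity follows by scaling. ∎

Fix a basis $E_1,\dots,E_r$ of $\mathcal V$, and put $\Gamma_{ij}(X)=\langle E_iX,E_jX\rangle$ and $J=\sqrt{\det\Gamma}$. For a regular value $y\in\mathcal C$, the fiber is a compact manifold. By the coarea formula, Lebesgue measure conditioned on $Q=y$ is the probability measure on $M_y$ proportional to $J^{-1}d\mathrm{vol}$. We denote its expectation by $\mathbf E_y$, so that $\mathbf E_yf=\rho_f(y)/\rho(y)$.

**Normalization.** Fix $y\in\mathcal C$. On the positive definite part of $\mathcal V$, the function $y(\Theta)-k\log\det\Theta$ tends to infinity at the boundary and at infinity. Write its minimizer as $\Sigma^{-1}$. Stationarity gives $y(A)=k\operatorname{tr}A\Sigma$ for all $A\in\mathcal V$. In particular,
$$\|\Sigma\|\le\operatorname{tr}\Sigma=y(I)/k.\tag{2.4}$$
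The substitution $X=\Sigma^{1/2}X'$ replaces $\mathcal V$ by $\Sigma^{1/2}\mathcal V\Sigma^{1/2}$. It multiplies $\rho$ by a constant and preserves the conditional measures. In the new coordinates, which we call *normalized at $y$*,
$$I\in\mathcal V,\qquad\langle AX,X\rangle=k\operatorname{tr}A\quad\text{for all }A\in\mathcal V,\ X\in M_y.\tag{2.5}$$

## 3 Spectral gap on a fiber

In this section we fix a regular value $y\in\mathcal C$ and work in coordinates normalized at $y$. We write $M=M_y$ and $\mathbf E=\mathbf E_y$. The ambient gradient is $\nabla$, the projection onto the tangent space of $M$ is $P$, and $\nabla_M=P\nabla$. We let $L$ be the operator of Fact 2.2 with $U=\log J$. Define
$$\sigma(X)=\min\{|AX|:A\in\mathcal V,\ |A|=1\}.$$
This function is $1$-Lipschitz and positive near $M$, and
$$\|A\|\le|AX|/\sigma\qquad\text{for all }A\in\mathcal V.\tag{3.6}$$
A *frame at $X$* is a basis $E_1,\dots,E_r$ of $\mathcal V$ for which the normal vectors $N_i=E_iX$ are orthonormal. By (3.6), a frame satisfies $\|E_i\|\le1/\sigma$.

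LEMMA 3.1. *At every $X\in M$:*

1. *$(\operatorname{Ric}+\operatorname{Hess}\log J)(w,w)\ge(1-3r/\sigma^2)|w|^2$ for every tangent vector $w$;*
2. *$Lf=\operatorname{tr}(P\nabla^2f)-\langle X-\zeta,\nabla f\rangle$ for all smooth $f$, where $\zeta=\zeta(X)$ satisfies $|\zeta|\le2r/\sigma$.*

*Proof.* Take a frame at $X$; changing the basis only multiplies $J$ by a constant. Define two linear functionals on $\mathcal V$ by
$$h_1(A)=\sum_j\langle AN_j,N_j\rangle,\qquad h_2(A)=\sum_j\langle E_jN_j,AX\rangle.\tag{3.7}$$
Both are at most $r|AX|/\sigma$ in absolute value. Hence the matrices $H_a=\sum_ih_a(E_i)E_i$, for $a=1,2$, satisfy $|H_aX|\le r/\sigma$ and $\|H_a\|\le r/\sigma^2$. Expanding $I$ in the frame and using (2.5) gives
$$\sum_i(k\operatorname{tr}E_i)E_i=\sum_i\langle E_iX,X\rangle E_i=I .$$
Since $\operatorname{tr}(PE_i)=k\operatorname{tr}E_i-h_1(E_i)$, it follows that $\sum_i\operatorname{tr}(PE_i)E_i=I-H_1$.

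Differentiating the constraints twice shows that the second fundamental form is $\mathrm{II}(w,w')=-\sum_i\langle E_iw,w'\rangle N_i$. Its trace is therefore $-X+H_1X$, and the Gauss equation gives
$$\operatorname{Ric}(w,w)=\langle(I-H_1)w,w\rangle-\sum_i|PE_iw|^2 .$$

Put $c_{ij}=\langle E_iw,N_j\rangle$. At $X$ we have $\Gamma=I$, $\partial_w\Gamma_{ij}=c_{ij}+c_{ji}$ and $\partial_w^2\Gamma_{ii}=2|E_iw|^2$. Thus $\nabla\log J=\sum_jE_jN_j$, and
$$\partial_w^2\log J=\sum_i|E_iw|^2-\tfrac12\sum_{i,j}(c_{ij}+c_{ji})^2=\sum_i|PE_iw|^2-\sum_{i,j}c_{ij}c_{ji}.$$
The Hessian on $M$ has the additional term $\langle\nabla\log J,\mathrm{II}(w,w)\rangle=-\langle H_2w,w\rangle$. Adding these expressions,
$$(\operatorname{Ric}+\operatorname{Hess}\log J)(w,w)=\langle(I-H_1-H_2)w,w\rangle-\sum_{i,j}c_{ij}c_{ji}.$$
The last sum is at most $\sum_i|E_iw|^2\le r|w|^2/\sigma^2$, which proves (1).

For (2), use $\Delta_Mf=\operatorname{tr}(P\nabla^2f)+\langle\operatorname{tr}\mathrm{II},\nabla f\rangle$ and take $\zeta=H_1X-P\sum_jE_jN_j$. ∎

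Our main technical lemma controls the region where $\sigma$ is small. The passage from a Lyapunov function to an integral inequality, in the last step of its proof, is standard [1].

LEMMA 3.2. *Every Lipschitz function $g$ on $M$ satisfies*
$$\mathbf E\,\frac{g^2}{\sigma^2}\le\frac{10}k\,\mathbf Eg^2+\frac4{kr}\,\mathbf E|\nabla_Mg|^2 .\tag{3.8}$$
*In particular, if $|\nabla_Mg|\le2|g|/\sigma$, then $\mathbf E[g^2/\sigma^2]\le(11/k)\,\mathbf Eg^2$.*

*Proof.* Fix $A\in\mathcal V$ with $|A|=1$, and let $G=|AX|^2\ge\sigma^2$. Then $|\nabla G|\le2\sqrt G$ and $\langle X,\nabla G\rangle=2G$. The ambient Hessian of $G$ has trace $2k$ and norm at most $2$. So Lemma 3.1(2) gives
$$LG\ge2(k-r)-2G-4r\sqrt G/\sigma\ge2(k-r)-(2+4r/\sigma^2)\,G.$$
Let $p=3r/2$, so that $2(k-r)-4(p+1)\ge2k-12r$. By the chain rule,
$$-L\,G^{-p}\ge p\left[(2k-12r)\,G^{-p-1}-(2+4r/\sigma^2)\,G^{-p}\right].\tag{3.9}$$

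Let $\psi_s(X)$ be the average of $|AX|^{-2s}$ over the unit sphere of $\mathcal V$. We claim that
$$\psi_{p+1}\ge\psi_p/(9\sigma^2).\tag{3.10}$$
To see this, compute $\Gamma$ in a Frobenius-orthonormal basis of $\mathcal V$. Its least eigenvalue is $\sigma^2$, and $\psi_s$ is the average of $(t^T\Gamma t)^{-s}$ over unit vectors $t\in\mathbb R^r$. The change of variables $e=\Gamma^{1/2}t/|\Gamma^{1/2}t|$ has Jacobian $J\,(t^T\Gamma t)^{-r/2}$, and $(t^T\Gamma t)^{-1}=Z:=e^T\Gamma^{-1}e$. Hence
$$\psi_{r/2+j}=J^{-1}\,\mathbf E_eZ^j,$$
where $e$ is a uniform unit vector. In an eigenbasis of $\Gamma$ we have $Z\ge e_1^2/\sigma^2$. Also
$$\mathbf E_e\,e_1^{2r}=\prod_{i=0}^{r-1}\frac{2i+1}{r+2i}\ge\frac{r!}{(3r)^r}\ge9^{-r}.$$
By Jensen's inequality, $\psi_{p+1}/\psi_p=\mathbf E_eZ^{r+1}/\mathbf E_eZ^r\ge(\mathbf E_eZ^r)^{1/r}$. This proves (3.10).

Now average (3.9) over $A$ and write $\psi=\psi_p$. By (3.10) and (2.3),
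$$-\frac{L\psi}\psi\ge p\left[\frac{2k-48r}{9\sigma^2}-2\right]\ge p\left[\frac k{5\sigma^2}-2\right].$$
On the other hand, integration by parts and completing the square give
$$\mathbf E\left[-g^2\,\frac{L\psi}\psi\right]=\mathbf E\langle\nabla_M(g^2/\psi),\nabla_M\psi\rangle\le\mathbf E|\nabla_Mg|^2.$$
Together these prove (3.8). For the last claim, move the gradient term to the left and use $16/(kr)\le1/11$. ∎

LEMMA 3.3. *Every smooth function $f$ on $M$ satisfies $\mathbf{Var}f\le2\,\mathbf E|\nabla_Mf|^2$.*

*Proof.* Since $M$ is compact and connected, it suffices to show that every nonzero eigenvalue $\alpha$ of $-L$ is at least $1/2$. Let $f$ be a corresponding eigenfunction and $g=|\nabla_Mf|$. Then $|\nabla_Mg|\le|\operatorname{Hess}f|$ almost everywhere. Fact 2.2, Lemma 3.1(1) and (3.8) give
$$\alpha\,\mathbf Eg^2\ge\mathbf E|\nabla_Mg|^2+\mathbf Eg^2-3r\,\mathbf E\frac{g^2}{\sigma^2}\ge\Big(1-\frac{12}k\Big)\mathbf E|\nabla_Mg|^2+\Big(1-\frac{30r}k\Big)\mathbf Eg^2.$$
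Hence $\alpha\ge9/10$. ∎

## 4 Log-concavity and isoperimetry

We now let the fiber move.LEMMA 4.1. *Let $y\in\mathcal C$ be a regular value, and use coordinates normalized at $y$. For every $u\in\mathcal V^*$ and every smooth $f$,*
$$-\partial_u^2\log\rho(y)\ge0,\qquad(\partial_u\mathbf E_yf)^2\le4\left(-\partial_u^2\log\rho(y)\right)\mathbf E_y|\nabla f|^2 .$$

*Proof.* Assume $u\ne0$. For $X$ near $M_y$, define $B=B(X)\in\mathcal V$ by
$$2\langle BX,AX\rangle=u(A)\qquad\text{for all }A\in\mathcal V.\tag{4.11}$$
The vector field $v=BX$ satisfies $\partial_vQ=u$. Put $\theta=\operatorname{div}v$.

For a test function $\chi$ supported near $y$, integration by parts gives
$$\int\chi(Q)\operatorname{div}(fv)\,dX=-\int(\partial_u\chi)(Q)\,f\,dX.$$
That is, $\partial_u(\rho\,\mathbf E_yf)=\rho\,\mathbf E_y[\partial_vf+f\theta]$ near $y$. Taking $f=1$ gives $\partial_u\log\rho=\mathbf E_y\theta$, and therefore
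$$\partial_u\mathbf E_yf=\mathbf E_y\partial_vf+\mathbf{Cov}_y(f,\theta),\qquad\partial_u^2\log\rho=\mathbf E_y\partial_v\theta+\mathbf{Var}_y\theta.\tag{4.12}$$

**The divergence.** Differentiating (4.11) in a direction $w$ gives
$$\langle(\partial_wB)X,AX\rangle=-\langle Bw,AX\rangle-\langle BX,Aw\rangle.\tag{4.13}$$
Taking $A=B$ yields $\partial_w|v|^2=-2\langle Bw,v\rangle$. With (3.6), we obtain for every unit vector $w$
$$|(\partial_wB)X|\le2|v|/\sigma,\qquad\big|\partial_w|v|\big|\le|v|/\sigma.\tag{4.14}$$
The linear map $w\mapsto(\partial_wB)X$ takes values in the normal space. Computing its trace in a frame by (4.13), we get
$$\theta=k\operatorname{tr}B-h,\qquad h=h_1(B)+h_2(B),$$
with $h_1,h_2$ as in (3.7).

On $M_y$, equations (2.5) and (4.11) give $k\operatorname{tr}B=u(I)/2$, a constant. Equations (2.5) and (4.13), with $A=I$ and $w=v$, give
$$\partial_v(k\operatorname{tr}B)=\langle(\partial_vB)X,X\rangle=-2|v|^2\qquad\text{on }M_y.\tag{4.15}$$

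**The error term.** We claim that
$$|\nabla h|\le12r|v|/\sigma^2.\tag{4.16}$$
In any fixed basis of $\mathcal V$,
$$h=\sum_{i,j}(\Gamma^{-1})_{ij}T_{ij},\qquad T_{ij}=\langle BE_iX,E_jX\rangle+\langle E_iE_jX,BX\rangle .$$
To differentiate at a given point in a unit direction $w$, choose as the basis a frame at that point in which $\partial_w\Gamma$ is diagonal. There are three contributions.

- From $\Gamma^{-1}$: since $|\partial_w\Gamma_{ii}|\le2/\sigma$ and $|T_{ii}|\le2|v|/\sigma$, this is at most $4r|v|/\sigma^2$.
- From $B$: this is $h_1(\partial_wB)+h_2(\partial_wB)$, which is at most $4r|v|/\sigma^2$ by (4.14).
- From the four explicit occurrences of $X$ in each $T_{ii}$: each gives at most $|v|/\sigma^2$ by (3.6), for a total of $4r|v|/\sigma^2$.

This proves (4.16).

**Averaging.** Let $S=\mathbf E_y|v|^2$. By (4.14) and the Lipschitz property of $\sigma$, the last claim of Lemma 3.2 applies to both $|v|$ and $|v|/\sigma$. Thus
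$$\mathbf E_y\frac{|v|^2}{\sigma^2}\le\frac{11}kS,\qquad\mathbf E_y\frac{|v|^2}{\sigma^4}\le\frac{121}{k^2}S .$$
By (4.16), Lemma 3.3 and (2.3),
$$\mathbf E_y|\partial_vh|\le\frac{132r}kS\le\frac S2,\qquad\mathbf{Var}_y\theta=\mathbf{Var}_yh\le2\Big(\frac{132r}k\Big)^2S\le\frac S2 .$$
Substituting these bounds and (4.15) into (4.12) gives $-\partial_u^2\log\rho\ge S$.

Finally, by Cauchy–Schwarz and Lemma 3.3, each of the two terms of $\partial_u\mathbf E_yf$ in (4.12) is at most $(S\,\mathbf E_y|\nabla f|^2)^{1/2}$ in absolute value. ∎

*Proof of Theorem 1.1.* By Lemma 2.2, $\log\rho$ is $C^2$ on $\mathcal C$. By Lemma 4.1, its Hessian is negative semidefinite on a dense set, and hence on all of $\mathcal C$. So $\rho$ is log-concave.

For Gaussian $X$, the density of $Q(X)$ is proportional to $e^{-y(I)/2}\rho(y)$. For $X\sim\mu$, it is proportional to the restriction of $\rho$ to the slice $\mathcal C_1=\{y\in\mathcal C:y(I)=1\}$. Both are log-concave, and linear images of log-concave measures are log-concave. ∎

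*Proof of Theorem 1.2.* By mollifying, we may assume that $\phi$ is smooth. First let $f$ be a polynomial, with $\nabla f$ its ambient gradient in the original coordinates.

Under $\pi_\phi$, the vector $y=Q(X)$ has density proportional to $e^{\phi}\rho$ on $\mathcal C_1$. It is almost surely a regular value, and the conditional expectation given $y$ is $\mathbf E_y$. Hence
$$\mathbf{Var}f=\mathbf E\,\mathbf{Var}_yf+\mathbf{Var}(\mathbf E_yf).$$
In coordinates normalized at $y$ the gradient becomes $\Sigma^{1/2}\nabla f$. By (2.4), its squared norm is at most $|\nabla f|^2/k$. So Lemma 3.3 bounds the first term by $(2/k)\mathbf E|\nabla f|^2$.

For the second term, apply Fact 2.3 with $U=-\phi-\log\rho$ and $g=\rho_f/\rho$. Lemma 4.1 allows $a=(4/k)\mathbf E_y|\nabla f|^2$, which gives the bound $(4/k)\mathbf E|\nabla f|^2$.

For general $f\in C^1(\mathbb S)$, approximate $f(X/|X|)$ near $\mathbb S$ by polynomials in the $C^1$ norm. ∎

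We record two consequences for section 6. The second is the analogue of a bound of Kalai and Vempala [16] for convex bodies.

LEMMA 4.2. *The function $\rho^{1/D}$ is concave on $\overline{\mathcal C}$. Let $\nu$ be the law of $q(X)$ under $\mu$. Then:*

1. *For $z_0\in\mathcal A(\Delta_d)$, $0<s\le1$ and measurable $F\ge0$,*
$$\int F\,d\nu\ge s^{n/2}\int F(z_0+s(z-z_0))\,d\nu(z).$$
2. *If $\phi$ is concave and $\phi^*$ is its maximum on $\mathcal A(\Delta_d)$, then $\mathbf E_{\pi_\phi}[\phi^*-\phi(q(X))]\le n/2$.*

*Proof.* On $\mathcal C$ the function $\rho^{1/D}$ is positive, homogeneous of degree one, and has convex superlevel sets. It is therefore concave. It follows that $\rho(y_0+s(y-y_0))\ge s^D\rho(y)$ for $y_0,y\in\overline{\mathcal C}$. On the slice $\mathcal C_1$ this contraction has Jacobian $s^{r-1}$, and $D+r-1\le n/2$. This proves (1).

For (2), let $Z(s)=\int e^{s(\phi-\phi^*)}d\nu$. Apply (1) with $z_0$ a maximizer and $F=e^{\phi-\phi^*}$. Concavity gives $Z(1)\ge s^{n/2}Z(s)$ for all $s\le1$. Differentiating at $s=1$ proves the claim. ∎

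## 5 Lower bounds

The obstruction to sampling at lower rank is entropic. If many rows of $X$ must be nearly orthogonal to a row $x$, then small values of $|x|$ receive extra weight. Once there are more than $k$ such rows, this weight is log-convex in $|x|^2$.

REMARK 5.1. *Let $X$ be Gaussian with rows $x,z_1,\dots,z_m$, and let $q_j=\langle x,z_j\rangle$. Then $q(X)$ is $|x|$ times an independent standard Gaussian vector. Its density at the origin is $(2\pi)^{-m/2}\mathbf E|x|^{-m}$. This is infinite for $k\le m$, so the law is not log-concave. For $k\ge2m$ it exceeds the value for a Gaussian with the same covariance by a factor $\exp(\Theta(m^2/k))$.*

**5.1 Encoding concave minimization.** Let $b$ be the largest even integer not exceeding $\min\{m/(4k),m^{1/8}\}$. Let $\ell=\lfloor m/b\rfloor-1$, so that $\ell\ge2k$.

Call a function $g:\mathbb R^b\to\mathbb R$ *admissible* if it is convex and $O(b)$-Lipschitz, $g\le0$ on $[3/2,2]^b$, and $g(7/4,\dots,7/4)\le-1/10$. Put
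$$K_0=\{t\in[1,2]^b:g(t)\le0\},\qquad G(t)=\sum_i\log t_i,\qquad G^*=\min_{K_0}G .$$

LEMMA 5.1. *For admissible $g$, one call to an algorithm for either task in Theorem 1.4 determines $G^*$ within $O(m^{-3/4}\log m)$, with probability at least $3/4$. Each oracle query is answered with one evaluation of $g$.*

*Proof.* Let $X$ have rows $x_i$ and $z_{ij}$, for $i\le b$ and $j\le\ell$, and two further rows. The forms are $s_i=|x_i|^2$ and $w_{ij}=\langle x_i,z_{ij}\rangle$, padded with zero forms to make $m$ in all.

Rotate each $z_{ij}$ by an orthogonal map depending on $x_i$. This preserves $\mu$ and turns $w_{ij}$ into $\sqrt{s_i}\,\zeta_{ij}$, where $\zeta_{ij}$ is the first coordinate of $z_{ij}$. The coordinates $(x,\zeta)$ have density proportional to $(1-|x|^2-|\zeta|^2)^a$ on the unit ball, with $a=(n-bk-b\ell)/2-1\in[0,n/2]$. So on its support, $(s,w)$ has density proportional to
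$$\prod_is_i^{-\kappa}\Big(1-\sum_is_i-\sum_{i,j}w_{ij}^2/s_i\Big)^a,\qquad\kappa=\frac{\ell-k}2+1\ge\frac\ell4.\tag{5.17}$$

Let $\tau=1/(10nm)$ and $t=s/\tau$. Define the convex function
$$\Psi(s,w)=\max\Big\{g(t),\ \max_i|t_i-\tfrac32|-\tfrac12,\ \max_{i,j}|w_{ij}|/\tau-1\Big\}.$$
Set $K=\{\Psi\le0\}$ and $\phi=-\beta_0\max\{\Psi,0\}$, with $\beta_0$ chosen below. Let $z_0$ be the point with $t=(7/4,\dots,7/4)$ and $w=0$. It lies in $q(\mathbb S)$ and satisfies $\Psi(z_0)\le-1/10$. Hence $K$ contains a ball of radius $1/\mathrm{poly}(m)$ around $z_0$, and $V(K)\ge e^{-\mathrm{poly}(m)}$.

*Volume.* On $K$, the last factor in (5.17) lies in $[1/2,1]$. Shrink the cube $[3/2,2]^b$ towards a minimizer of $G$ by the factor $1/(b\kappa)$. The result is a subset of $K_0$, of volume $(2b\kappa)^{-b}$, on which $G\le G^*+1/\kappa$. Therefore
$$\frac{(2b\kappa)^{-b}}{2e}\;c_1e^{-\kappa G^*}\le V(K)\le c_1e^{-\kappa G^*},\tag{5.18}$$
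where $c_1$ is an explicit normalizing constant that does not depend on $g$. So a factor $2$ estimate of $V(K)$ determines $G^*$ within $O(b\log m/\kappa)=O(m^{-3/4}\log m)$.

*Sampling.* Under $\pi_\phi$, the event $\Psi>1/(10m\kappa)$ has probability at most $e^{-\beta_0/(10m\kappa)}/V(K)$. This is below $1/100$ for a suitable $\beta_0=\mathrm{poly}(m)$.

If $\Psi(z)=\psi>0$, convexity gives $z_0+(z-z_0)/(1+10\psi)\in K$, so $z$ is within $10\psi\tau$ of $K$. Outside the event above, the sample is thus within $\tau/(m\kappa)$ of $K$, and $G(t)\ge G^*-2/\kappa$.

The points at this distance with $G(t)>G^*+\omega$ have $\mu$-measure at most $e^2c_1e^{-\kappa(G^*+\omega)}$. By (5.18), their probability under $\pi_\phi$ is below $1/100$ for some $\omega=O(b\log m/\kappa)$. So $G(t)$ is the required estimate. ∎

**5.2 Proof of Theorem 1.4.** For (1), let $g_0(t)=b\log(3/2)-\sum_i\log t_i$, with the logarithm continued by its tangent lines outside $[1,2]$. This function is admissible, and it has $G^*=b\log(3/2)$.

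Let $\delta=m^{-1/4}$ and $\omega=\delta^2/32$. Consider the points $p\in\mathbb R^b$ whose odd coordinates lie on a grid of spacing $2\delta$ in $[5/4,7/4]$, and which satisfy $p_{2i-1}p_{2i}=\frac94e^{-2\omega/b}$ for all $i$. There are at least $(4\delta)^{-b/2}$ of them. Each has $G(p)=b\log(3/2)-\omega$. The open Euclidean balls of radius $\delta$ around them are disjoint and lie in $[1,2]^b$. Define
$$g_p(t)=g_0(t)-\omega\,\big(1-|t-p|^2/\delta^2\big)_+^2 .$$
The subtracted function is $C^1$, with Hessian at most $(8\omega/\delta^2)I=I/4$. On $[1,2]^b$ we have $\nabla^2g_0\succeq I/4$. So $g_p$ is admissible. Since $g_p(p)=0$, it has $G^*\le b\log(3/2)-\omega$.

By Lemma 5.1, either algorithm distinguishes $g_0$ from every $g_p$. A query detects at most one $p$. Taking $p$ uniformly at random shows that $\Omega((4\delta)^{-b/2})=m^{\Omega(b)}$ queries are needed.

For (2), we have $b=m^{\Omega(1)}$. Take a 3-CNF formula on $b/2$ variables, and assign a coordinate of $t$ to each literal. Require $t+t'\ge3$ for each complementary pair, and require the three coordinates in each clause to sum to at least $4$. The largest signed violation of these constraints is an admissible function $g$.

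On $K_0$, each complementary pair has $tt'\ge t(3-t)\ge2$. If the formula is satisfiable, giving true literals the value $2$ and false literals the value $1$ shows that $G^*=(b/2)\log2$.

Conversely, suppose a point of $K_0$ has $G\le(b/2)\log2+1/20$. Then every pair has $tt'<20/9$. So no coordinate lies in $[4/3,5/3]$, and at most one coordinate in each pair exceeds $5/3$. Every clause contains a coordinate of value at least $4/3$. The literals above $5/3$ therefore satisfy the formula. By Lemma 5.1, either algorithm decides satisfiability. ∎

## 6 Implementing the exponential mechanism

**6.1 The ball walk.** Let $F=\phi\circ q$ and $\Lambda=2\beta\lambda+\sqrt n$. Then $|F(X)-F(X')|\le\Lambda|X-X'|$ on $\mathbb S$.

**Algorithm 1** SAMPLE-RANK-K$(A_1,\dots,A_m,\phi,T)$

1. Sample $X$ uniformly from $\mathbb S$.
2. Repeat $T$ times: sample $X'$ uniformly from $\{X'\in\mathbb S:|X'-X|\le1/\Lambda\}$, and set $X\leftarrow X'$ with probability $\frac12\min\{1,e^{F(X')-F(X)}\}$.
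3. Return $X$.

The distance $t$ from a fixed point of $\mathbb S$ to a uniform point has density proportional to $t^{n-2}(1-t^2/4)^{(n-3)/2}$. So $X'$ can be generated by one-dimensional rejection sampling. The same formula shows that the measure $c(t)$ of a cap of radius $t$ satisfies
$$c(st)\ge s^{n-1}c(t)\qquad(0<s\le1).\tag{6.19}$$

LEMMA 6.1. *The chain in Algorithm 1 has spectral gap $\alpha=\Omega(n^{-4}\Lambda^{-2})$.*

*Proof.* Let $\delta=1/\Lambda$, and let $p_0(X,X')$ be the proposal density with respect to $\mu$. Let $p(X,X')$ be the probability density proportional to $(\delta^2-|X-X'|^2)_+^2$. By (6.19) with $s=1-1/n$, its normalizing constant is at least $\delta^4c(\delta)/(en^2)$. Hence
$$p\le en^2p_0,\qquad|\nabla_Xp|\le4en^2\Lambda\,p_0.$$

For $f\in L^2$, put
$$\tilde f(X)=\int f(X')\,p\,d\mu(X'),\qquad R(X)=\int(f(X')-f(X))^2p_0\,d\mu(X').$$
Since $\int\nabla_Xp\,d\mu=0$, Cauchy–Schwarz gives $(f-\tilde f)^2\le en^2R$ and $|\nabla\tilde f|^2\le(4en^2\Lambda)^2R$. Applying Theorem 1.2 to $\tilde f$,
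$$\mathbf{Var}f\le2\,\mathbf E(f-\tilde f)^2+2\,\mathbf{Var}\tilde f=O(n^4\Lambda^2)\,\mathbf ER .$$
Every proposal is accepted with probability at least $1/(2e)$. So the Dirichlet form of the chain is at least $\mathbf ER/(4e)$. ∎

*Proof of Theorem 1.3(1).* Let $1+g_t$ be the density after $t$ steps, relative to $\pi_\phi$. We have $\|g_0\|_\infty\le e^{2\Lambda}$. The chain is lazy and reversible, so $\|g_t\|_\infty\le e^{2\Lambda}$ and $\|g_t\|_{L^1(\pi_\phi)}\le e^{2\Lambda}(1-\alpha)^t$.

The chain stays in place with probability at most $5/6$. By (6.19), the rest of its kernel has density at most $H=e^{2\Lambda}(2\Lambda)^n$ relative to $\pi_\phi$. Hence $\|g_{t+1}\|_\infty\le\frac56\|g_t\|_\infty+H\|g_t\|_{L^1(\pi_\phi)}$. Iterating from time $t$ to time $2t$,
$$\|g_{2t}\|_\infty\le e^{2\Lambda}\left[(5/6)^t+6H(1-\alpha)^t\right].$$
So $T=O\big(\alpha^{-1}(\Lambda+n\log\Lambda+\log(1/\xi))\big)$ steps suffice. ∎

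*Proof of Corollary 1.1.* Run Algorithm 1 with $k=Cm$, score $\epsilon\phi/4$ and $\xi=\epsilon/4$, and output $XX^T$.

Changing each $A_i$ by at most $1$ in spectral norm changes $\phi(q(X))$ by at most $1$ on $\mathbb S$. The target densities on the two inputs are then within a factor $e^{\epsilon/2}$, and the output densities are within a factor $e^\epsilon$. By Lemma 4.2(2), the expected error is at most $e^\xi\cdot2n/\epsilon\le3dk/\epsilon$. ∎

**6.2 Estimating volumes.** We first give an algorithm that is polynomial in $\lambda/\gamma$. It uses a telescoping product, as in [11].

LEMMA 6.2. *If $k\ge300(m+1)$, then $V(K)$ can be estimated within a factor $1\pm\xi$ in time polynomial in $n$, $\lambda/\gamma$, $1/\xi$ and the input size.*

*Proof.* Let $z_0=\mathcal A(W_0)$. If $\operatorname{dist}(z,K)\le t$, then $z_0+(z-z_0)/(1+t/\gamma)\in K$. So Lemma 4.2(1) gives
$$\nu\{z:\operatorname{dist}(z,K)\le t\}\le e^{nt/(2\gamma)}V(K).$$
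Put $Z(\beta)=\int e^{-\beta\operatorname{dist}(z,K)}d\nu$ and $\beta^*=2n/(\gamma\xi)$. Integrating the last bound against $\beta^*e^{-\beta^*t}dt$ yields
$$V(K)\le Z(\beta^*)\le V(K)/(1-\xi/4).$$

Starting from $Z(0)=1$, increase $\beta$ to $\beta^*$ in steps of at most $1/(2\lambda)$. On the support of $\nu$ the distance to $K$ is at most $2\lambda$. So each successive ratio is the mean of a $[1/e,1]$-valued function under $\pi_\phi$, for the concave function $\phi=-\beta\operatorname{dist}(\cdot,K)$. Polynomially many samples from Algorithm 1 estimate the product to the required accuracy.

Distances are computed by Fact 2.4. Their exponentially small errors change the acceptance probabilities and the estimates by exponentially small amounts. ∎

**6.3 Rounding.** It remains to reduce a general instance to one with polynomially bounded $\lambda/\gamma$. This takes one linear map on $X$ and another on the measurements.

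*Proof of Theorem 1.3(2).* We may assume that $\xi$ is small and lose constant factors in it. The set
$$\mathcal W=\{W\succeq0:\operatorname{tr}W\le1,\ \mathcal A(W)\in(\operatorname{tr}W)K\}$$
is convex. It contains an explicit ball, of polynomial bit size, around a small perturbation of $W_0/2$. The quantity $V(K)$ is the Lebesgue volume of $\{X:XX^T\in\mathcal W\}$ divided by that of the unit ball.

**Rounding the matrices.** By Fact 2.4, find $W_1\in\mathcal W$ whose determinant is at least half the maximum. Substituting $X=W_1^{1/2}X'$ changes the volume by a known factor, so we may assume that $W_1=I$. For $W\in\mathcal W$, the matrix $(dI+W)/(d+1)$ lies in $\mathcal W$ and has determinant at least $(1+\operatorname{tr}W/d)/e$. Hence $\operatorname{tr}W\le6d$.

Let $\mathcal V$ now be the span of $I$ and the $m+1$ transformed forms that define $\mathcal W$, so that $r\le m+2$. Identify $\mathcal V^*$ with $\mathcal V$ by the Frobenius inner product. We must estimate $\int_{K_1}\rho$, where $K_1\subseteq\overline{\mathcal C}$ is the orthogonal projection of $\mathcal W$ onto $\mathcal V$. Note that $I\in K_1$, and that $\overline{\mathcal C}$ contains the unit ball around $I$.

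**Rounding the measurements.** Let $s=\xi/n$ and $K_2=(1-s)K_1+sI\subseteq K_1$. Concavity of $\rho^{1/D}$ gives
$$\int_{K_2}\rho\ge(1-s)^{n/2}\int_{K_1}\rho .$$
Every $y\in K_2$ is the center of a ball of radius $s$ in $\overline{\mathcal C}$. Let $\delta=s\xi/n$. Concavity of $\rho^{1/D}$ on this ball gives
$$(1-\xi/n)^D\le\rho(y')/\rho(y)\le(1+\xi/n)^D\qquad\text{whenever }|y'-y|\le\delta.\tag{6.20}$$

By Fact 2.4, find $c$ and $\mathcal E$ with $c+\mathcal E\subseteq K_2\subseteq c+2r^2\mathcal E$. Let $\mathcal T$ be the affine map fixing $c$ that stretches each semi-axis of $\mathcal E$ shorter than $\delta/(2r^2)$ to that length. It moves every point of $K_2$ by at most $\delta$. By (6.20), the body $K_3=\mathcal TK_2$ satisfies
$$\int_{K_3}\rho=(1\pm O(\xi))\,\det\mathcal T\int_{K_2}\rho .$$
Moreover, $K_3$ contains a ball of radius $\delta/(2r^2)$ around $c\in K_1$, and $|X|^2\le7d$ whenever $Q(X)\in K_3$.

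**Returning to the sphere.** Take a uniform point on the sphere of radius $R=\sqrt{7dk/\xi}$ in $\mathbb R^{(d+1)\times k}$. Its first $d$ rows $X$ have density proportional to $(1-|X|^2/R^2)^{k/2-1}$. On $\{|X|^2\le7d\}$ this is within a factor $1-\xi$ of an explicit constant. So $\int_{K_3}\rho$ is determined, up to a factor $1\pm O(\xi)$, by the probability that $Q(X)\in K_3$.

After rescaling to the unit sphere, this is an instance of (1.2) with at most $m+2$ forms and $\lambda/\gamma\le\mathrm{poly}(n/\xi)$. Since $k\ge1200m\ge300(m+3)$, Lemma 6.2 applies. ∎

## References

[1] D. Bakry, F. Barthe, P. Cattiaux, and A. Guillin. A simple proof of the Poincaré inequality for a large class of probability measures. *Electron. Commun. Probab.*, 2008.

[2] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[3] A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.*, 1995.

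[4] A. Barvinok. Testing systems of real quadratic equations for approximate solutions. arXiv:2006.09221, 2020.

[5] A. Barvinok and M. Rudelson. When a system of real quadratic equations has a solution. *Adv. Math.*, 2022.

[6] N. Boumal, V. Voroninski, and A. Bandeira. Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. *Comm. Pure Appl. Math.*, 2020.

[7] H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[8] S. Burer and R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*, 2003.

[9] Á. Capel, M. Castrillón-López, S. Iblisdir, A. Lucia, P. Páez-Velasco, and D. Pérez-García. Rapid mixing for Gibbs measures in Riemannian manifolds. arXiv:2606.13453, 2026.

[10] A. De, I. Diakonikolas, and R. Servedio. Deterministic approximate counting for juntas of degree-2 polynomial threshold functions. *CCC*, 2014.

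[11] M. Dyer, A. Frieze, and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM*, 1991.

[12] R. Ge, H. Lee, J. Lu, and A. Risteski. Efficient sampling from the Bingham distribution. *ALT*, 2021.

[13] D. Grigoriev and D. Pasechnik. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. *Comput. Complexity*, 2005.

[14] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[15] N. Grunewald, F. Otto, C. Villani, and M. Westdickenberg. A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. *Ann. Inst. H. Poincaré Probab. Statist.*, 2009.

[16] A. Kalai and S. Vempala. Simulated annealing for convex optimization. *Math. Oper. Res.*, 2006.

[17] M. Kapralov and K. Talwar. On differentially private low rank approximation. *SODA*, 2013.

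[18] J. Leake, C. McSwiggen, and N. Vishnoi. Sampling matrices from Harish-Chandra–Itzykson–Zuber densities with applications to quantum inference and differential privacy. *STOC*, 2021.

[19] T. Lelièvre. A general two-scale criteria for logarithmic Sobolev inequalities. *J. Funct. Anal.*, 2009.

[20] M. Li and M. Erdogdu. Riemannian Langevin algorithm for solving semidefinite programs. *Bernoulli*, 2023.

[21] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[22] A. Moitra and A. Risteski. Fast convergence for Langevin diffusion with manifold structure. arXiv:2002.05576, 2020.

[23] R. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 2016.

[24] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 1998.

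[25] S. Power. A complexity bound for the Kent–Ganeiber–Mardia sampler for the Bingham distribution. arXiv:2608.20475, 2026.

[26] K. Talwar. Computational separations between sampling and optimization. *NeurIPS*, 2019.
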